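\documentclass{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket,dsfont}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\iu}{\mathrm{i}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\id}{\mathds{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\conv}{\operatorname{conv}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\epsilon}{\varepsilon}

\begin{document}

\title[Undoing Entanglement]{The Cost of Undoing Entanglement with Fast Local Unitary Control}
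\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a closed bipartite quantum system with fast local unitary control and no ancillas, we compare the time needed to turn a product state into a maximally entangled state with the time needed to return.
The two agree for qubits and for product couplings.
We prove that their worst-case ratio over all couplings of two $d$-level systems is $\Theta(\log d)$.
For every coupling, every motion of the singular values of the state can be retraced with a slowdown of $O(\log d)$, and for an explicit coupling no route back improves on this order.
When ancillas are allowed, we show that the worst-case ratio of the entangling and disentangling capacities of a Hamiltonian is also $\Theta(\log d)$.

\bigskip

\noindent\textbf{Keywords.} Bipartite entanglement, reduced control system, time-optimal control, time reversal, entanglement capacity, discrete Hilbert transform \medskip

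\noindent\textbf{MSC Codes.} 81Q93, 81P42, 15A18, 49J15, 52A20
\end{abstract}

\maketitle

\section{Introduction}

A coupling between two quantum systems is needed both to create entanglement and to remove it coherently.
Since the sign of the coupling is usually not under our control, the second task cannot be solved by running the first one backwards.

Malvetti and Van Damme~\cite{MV24} study both tasks under fast local unitary control, using the reduced control system of~\cite{Mal24} on the singular values of the state.
The convex hull of the available generators is a symmetric interval for two qubits, and an octahedron for their class of qutrit couplings.
Both sets are centrally symmetric, so in these systems the time $T_\uparrow$ from a product state to a maximally entangled state equals the time $T_\downarrow$ for the way back.
The symmetries of the reduced system do not force this in general, and so we ask:
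\emph{how much longer can it take to undo entanglement than to create it?}

We show that for two $d$-level systems without ancillas
$$
\sup_{H_0}\,\frac{T_\downarrow}{T_\uparrow}=\Theta(\log d)\qquad(d\to\infty),
$$
where $H_0$ ranges over the couplings with $T_\uparrow<\infty$.
The upper bound holds between any two states, and indeed along any path of singular values (Theorem~\ref{thm:upper}).
The lower bound comes from an explicit coupling (Theorem~\ref{thm:lower}).
For systems with ancillas we obtain the same order for the ratio of the largest rates at which the entanglement entropy can rise and fall (Theorem~\ref{thm:rates}).
Our constants are far from optimal, and we do not determine the ratio of the \emph{times} in the presence of ancillas.

The standard way to undo an evolution is to simulate $-H_0$.
Averaging over a unitary operator basis does this with a slowdown of $d^2-1$; see~\cite{BCL02,WRJB02} for the method and~\cite{SS06} for reversal by a single local conjugation.
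Product couplings can be reversed at no cost~\cite{CLV04}.
The closest earlier results on irreversibility concern gates.
Linden, Smolin and Winter~\cite{LSW09} found a gate whose entangling and disentangling powers differ.
Harrow and Shor~\cite{HS10} constructed gates which create $\log_2d$ ebits and destroy only $O(\log\log d)$.
These results do not settle the question for Hamiltonians, whose evolution can be interrupted by local controls at any moment.
We are not aware of an earlier unbounded separation for Hamiltonians, or of an earlier logarithmic bound on the time for reversal.
Our construction also yields gates which create $\Omega(\log d)$ ebits and destroy only $O(1)$, even with ancillas (Corollary~\ref{cor:gate}).

\subsection{Outline}

Section~\ref{sec:systems} recalls the control systems.
Section~\ref{sec:reverse} shows that irreversibility first occurs for two qutrits, and then proves the logarithmic upper bound.
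Section~\ref{sec:oneway} constructs a coupling which attains this order, with one estimate deferred to Appendix~\ref{app:packet}.
Section~\ref{sec:rates} treats capacities.

\section{Control Systems} \label{sec:systems}

\subsection{Full Control System}

Let $d_1,d_2\geq2$ and $d=\min(d_1,d_2)$. Given a coupling Hamiltonian $H_0$ on $\C^{d_1}\otimes\C^{d_2}$, we consider
\begin{equation} \label{eq:full} \tag{\sf B}
\ket{\dot\psi(t)}=-\iu\big(H_0+E(t)\otimes\id+\id\otimes F(t)\big)\ket{\psi(t)},
\end{equation}
where $E$ and $F$ are arbitrary locally integrable Hermitian controls.
A \emph{local unitary} is a unitary of the form $U=V\otimes W$.

\subsection{Reduced Control System}

For $\sigma\in\R^d$ write $\ket\sigma=\sum_i\sigma_i\ket{ii}$.
Each local unitary induces a generator $K_U\in\mathfrak{so}(d)$, denoted $-H_U$ in~\cite{MV24}:
$$
(K_U)_{ij}=\Im\bra{ii}U^*H_0U\ket{jj},\qquad \K=\conv\{K_U: U\text{ local unitary}\}.
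$$
We work with the relaxed reduced control system on the unit sphere of $\R^d$,
\begin{equation} \label{eq:red} \tag{\sf R}
\dot\sigma(t)\in\K\sigma(t).
\end{equation}
Its solutions are absolutely continuous and satisfy the inclusion almost everywhere.
The \emph{Weyl group} consists of the signed permutation matrices.
These can be implemented by local unitaries, so the compact convex set $\K$ is invariant under conjugation by them.

By the Equivalence Theorem~\cite[Thm.~2.10]{Mal24}, the ordered singular values of every solution of~\eqref{eq:full} solve~\eqref{eq:red}.
Conversely, by the same theorem and~\cite[Rmk.~2.9]{Mal24}, every solution of~\eqref{eq:red} on a compact interval is, up to order and signs, a uniform limit of singular values of solutions of~\eqref{eq:full}.

Let $T(\sigma,\tau)$ be the infimum of the durations of solutions of~\eqref{eq:red} from $\sigma$ to the Weyl orbit of $\tau$.
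The reachable sets of~\eqref{eq:red} at a fixed time are closed.
Hence $T(\sigma,\tau)$ is also the infimum of the times in which~\eqref{eq:full} performs this transfer with arbitrarily small error.
With $\one=(1,\dots,1)$ we set
$$
T_\uparrow=T(e_1,\one/\sqrt d),\qquad T_\downarrow=T(\one/\sqrt d,e_1).
$$
Replacing $H_0$ by $-H_0$ exchanges the two times.

\section{Reversing Solutions} \label{sec:reverse}

Suppose that $-\K\sigma\subseteq\Lambda\,\K\sigma$ for all $\sigma$.
If $\sigma(t)$ solves~\eqref{eq:red} on $[0,T]$, then $\sigma(T-t/\Lambda)$ solves it on $[0,\Lambda T]$.
Our aim is therefore to establish this inclusion with a small $\Lambda$.

\subsection{Qubits and qutrits}

\begin{proposition} \label{prop:simple}
We always have $-\K\subseteq(d-1)\K$.
Moreover $\K=-\K$ if one subsystem is a qubit, or if $H_0$ is real, or if $H_0=A\otimes B$.
\end{proposition}

\begin{proof}
Let $z_1,\dots,z_d$ be a uniformly random ordering of the $d$-th roots of unity, and let $Z$ be a diagonal unitary whose first $d$ entries are the $z_i$.
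For $i\neq j$ the mean of $\bar z_iz_j$ is $-1/(d-1)$, so the mean of $K_{U(Z\otimes\id)}$ is $-K_U/(d-1)$.
This proves the inclusion and the qubit case.
Complex conjugation of both $H_0$ and $U$ changes the sign of $K_U$.
In the other two cases $\overline{H_0}$ is conjugate to $H_0$ by a local unitary, and so $\K=-\K$.
\end{proof}

This covers the distinguishable systems solved in~\cite{MV24}. It does not extend to all pairs of qutrits.
We write $x\wedge y=xy^\top-yx^\top$.

\begin{proposition}
There are a coupling of two qutrits and reduced states $\sigma,\tau$ such that $T(\tau,\sigma)>T(\sigma,\tau)$.
\end{proposition}

\begin{proof}
Let $\sigma=(4,2,1)/\sqrt{21}$ and $M=\one\wedge\sigma$, so that $|M_{12}|,|M_{23}|,|M_{31}|$ are distinct and non-zero.
Put $H_0=\iu\sum_{i,j}M_{ij}\ket{ii}\!\bra{jj}$.
Then $K_{\id}=M$ and $\one^\top K_U\sigma=\frac12\tr(H_0U^*H_0U)$.
This is at least $-\mu$, where $\mu=\frac12\tr H_0^2$, with equality only if $U^*H_0U=-H_0$.

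Such a $U=V\otimes W$ would commute with $H_0^2$.
Both partial traces of $H_0^2$ are diagonal with the distinct entries $\sum_jM_{ij}^2$, so $V$ and $W$ would be diagonal.
But diagonal unitaries preserve the non-zero product
$\bra{11}H_0\ket{22}\bra{22}H_0\ket{33}\bra{33}H_0\ket{11}$,
which is odd in $H_0$.
By compactness there is thus $\mu'\in(0,\mu)$ with $\one^\top K\sigma\geq-\mu'$ for all $K\in\K$.

Let $\tau=e^{tM}\sigma$ with $t>0$ small.
Then $T(\sigma,\tau)\leq t$ and $\one^\top(\tau-\sigma)=\mu t+O(t^2)$.
A solution of duration at most $2t$ starting at $\tau$ stays within $O(t)$ of $\sigma$.
It can therefore meet the Weyl orbit of $\sigma$ only at $\sigma$, and its coordinate sum falls at a rate of at most $\mu'+O(t)$.
Hence $T(\tau,\sigma)\geq t\min\{2,\mu/\mu'-O(t)\}>t$.
\end{proof}

\subsection{Arbitrary dimension}

The logarithmic bound uses only the convexity and Weyl invariance of $\K$.
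Call $h:\mathfrak{so}(n)\to\R$ a \emph{gauge} if it is subadditive, positively homogeneous and Weyl invariant.
We do not assume that $h(-M)=h(M)$.
Every Weyl orbit has mean zero, so $h\geq0$.
Write $M'\preceq M$ if $M'$ lies in the convex hull of the Weyl orbit of $M$.
By the separation theorem this holds if and only if $h(M')\leq h(M)$ for all gauges.
For an index set $J$, let $x_J$ denote the vector $x$ with its entries outside $J$ set to zero.
Inequalities between vectors are meant entrywise.

\begin{lemma} \label{lem:rules}
Let $h$ be a gauge and $x,y\in\R^n$.
\begin{enumerate}[(i)]
\item If $D$ is diagonal with entries in $[-1,1]$, then $h(Dx\wedge Dy)\leq h(x\wedge y)$.
In particular, if $x,y$ have disjoint supports, $|x'|\leq|x|$ and $|y'|\leq|y|$, then $h(x'\wedge y')\leq h(x\wedge y)$.
\item Replacing the entries of $x$ and of $y$ on a set $B$ by their respective means over $B$ does not increase $h(x\wedge y)$.
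\item Let $x$ be supported in a set $J$ with $|J|\leq n/2$ and complement $B$.
If $|x'|\leq|x|$ and $|y|\leq\one$, then $h(x'\wedge y)\leq5\,h(x\wedge\one_B)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), average over diagonal sign matrices with independent entries and mean $D$, using that $x\wedge y$ has zero diagonal.
For (ii), average over the permutations of $B$.
For (iii), let $R$ be a uniformly random subset of $J$. Then
$$
x'\wedge y=x'\wedge y_B+4\,\mathbb E\big[x'_R\wedge y_{J\setminus R}\big].
$$
Since $|J|\leq|B|$, some permutation fixes $R$ pointwise and moves $J\setminus R$ into $B$.
By (i), each wedge product on the right therefore has gauge at most $h(x\wedge\one_B)$.
\end{proof}

The next lemma shows that reversal has bounded cost when only one scale of singular values matters.

\begin{lemma} \label{lem:block}
Let $\sigma\in\R^n$ be non-negative and non-zero, and assume that
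\emph{(a)} $\max_i\sigma_i\leq2\min_i\sigma_i$, or
\emph{(b)} $\sum_{i>1}\sigma_i\leq\sigma_1/2$.
Then $-p\wedge\sigma\preceq800\,p\wedge\sigma$ for all $p\in\R^n$.
\end{lemma}

\begin{proof}
Fix a gauge $h$ and let $M=p\wedge\sigma$. Adding a multiple of $\sigma$ to $p$ does not change $M$.

(a) We may assume that $1\leq\sigma_i\leq2$ and that $0$ is a median of the numbers $p_i/\sigma_i$.
Let $J$ be one of the sets $\{i:p_i>0\}$ and $\{i:p_i<0\}$, so that $|J|\leq n/2$.
Let $B$ be its complement and put $a=h(p_J\wedge\one_B)$.
If $\bar p$ and $\bar\sigma$ denote the means over $B$, then Lemma~\ref{lem:rules}(ii) gives
$$
h(v\wedge\one_B+p_J\wedge\sigma_J)\leq h(M),\qquad v=\bar\sigma p_J-\bar p\,\sigma_J.
$$
For $i\in J$ we have $\bar p\,p_i\leq0$ and hence $v_i/p_i\geq1$.
Let $D$ be diagonal with entries $p_i/v_i$ on $J$ and $0$ on $B$, and let $\epsilon=1/20$.
Lemma~\ref{lem:rules}(i), applied to $\epsilon D+\diag(\one_B)$, yields
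$$
h\big(\epsilon\,p_J\wedge\one_B+\epsilon^2Dp\wedge D\sigma\big)\leq h(M).
$$
By Lemma~\ref{lem:rules}(iii) we have $h(-Dp\wedge D\sigma)\leq10a$.
Thus $\epsilon a\leq h(M)+10\epsilon^2a$, that is, $a\leq40\,h(M)$.
Using (iii) once more, $h(-p_J\wedge\sigma)\leq10a\leq400\,h(M)$.
Adding the two choices of $J$ proves the claim.

(b) We may assume that $\sigma_1=1$ and $p_1=0$. Put $a=h(p\wedge e_1)$.
For each $j$, the transposition of $1$ and $j$ maps $p\wedge e_j=(p-p_je_j)\wedge e_j$ to $(p-p_je_j)\wedge e_1$.
So $h(\pm p\wedge e_j)\leq a$ by Lemma~\ref{lem:rules}(i).
Expanding $M=\sum_j\sigma_j\,p\wedge e_j$, we get $a\leq h(M)+a/2$ and then $h(-M)\leq3a/2\leq3\,h(M)$.
\end{proof}

\begin{theorem} \label{thm:upper}
Let $H_0$ be any coupling and $\Lambda_d=\min\{d-1,\,801(\log_2d+4)\}$.
Then $-\K\sigma\subseteq\Lambda_d\,\K\sigma$ for all unit vectors $\sigma$.
Hence every solution of~\eqref{eq:red} can be retraced with slowdown $\Lambda_d$, and
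$T(\tau,\sigma)\leq\Lambda_d\,T(\sigma,\tau)$ for all $\sigma,\tau$.
\end{theorem}

\begin{proof}
The bound $d-1$ is Proposition~\ref{prop:simple}.
For the other bound we may assume that $\sigma_1\geq\dots\geq\sigma_d\geq0$.
Form one block of indices from $1$ and all $i$ with $\sigma_i\leq\sigma_1/(2d)$.
Group the remaining indices into blocks by the conditions $2^{-k}\sigma_1<\sigma_i\leq2^{1-k}\sigma_1$, where $1\leq k\leq\lceil\log_2(2d)\rceil$.
After adding an empty block if necessary, the number $m$ of blocks is even and at most $\log_2d+4$.

Given $p\in\R^d$, split $M=p\wedge\sigma$ into its block diagonal part $M_0$ and the remainder $M_1$.
The first block satisfies condition (b) of Lemma~\ref{lem:block}, and the other non-empty blocks satisfy (a).
Choosing Weyl group elements independently in each block gives $-M_0\preceq800M_0$.

Next, conjugate $M$ by a random sign on each block.
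Independent uniform signs give $M_0\preceq M$.
A uniformly random choice with exactly $m/2$ minus signs gives $M':=M_0-M_1/(m-1)\preceq M$.
Since $-M=(m-1)M'-mM_0$, every gauge satisfies
$$
h(-M)\leq(m-1)h(M')+m\,h(-M_0)\leq801\,m\,h(M).
$$
For the gauge $h(M)=\max_{K\in\K}\frac12\tr(K^\top M)$, the maps $p\mapsto h(\pm p\wedge\sigma)$ are the support functions of the compact convex sets $\pm\K\sigma$.
The inclusion follows.
\end{proof}

\section{A One-Way Coupling} \label{sec:oneway}

The proof above shows that a large asymmetry requires many scales of singular values to act together.
We now build a coupling which exploits this.

\subsection{Reducing the problem}

Let $d_1=d_2=d$ and $N=\lfloor\log_2(d+1)\rfloor-1$, so that $2^{N+1}-1\leq d<2^{N+2}-1$.
For $k=0,\dots,N$ put
$$
I_k=\{2^k,\dots,2^{k+1}-1\},\qquad u_k=2^{-k/2}\one_{I_k},\qquad\ket{\Phi_k}=\ket{u_k}.
$$
The states $\ket{\Phi_k}$ are orthonormal, and $\ket{\Phi_k}$ carries $k$ ebits.
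Given real nodes $x_0<\dots<x_N$, define
\begin{equation} \label{eq:H}
H_0=\iu\sum_{k,l=0}^NL_{kl}\ket{\Phi_k}\!\bra{\Phi_l},\qquad L_{kl}=\frac1{x_k-x_l}\quad(k\neq l),\qquad L_{kk}=0.
\end{equation}
The asymmetry comes from the identity
\begin{equation} \label{eq:comm}
2\Re\sum_{k,l}x_k\bar a_kL_{kl}a_l=\Big|\sum_ka_k\Big|^2-\sum_k|a_k|^2,
\end{equation}
which follows by symmetrizing in $k$ and $l$.
On unit vectors the right-hand side can be as large as $N$, but it is never below $-1$.
This is the rank-one commutation relation of the Calogero--Moser system~\cite{KKS78}.
Superpositions of a product state and a maximally entangled state appear in Bravyi's work on entangling rates~\cite{Bra07}, and superpositions of many $\ket{\Phi_k}$ are dyadic versions of the embezzling states of~\cite{vDH03}.

Let $z_0,\dots,z_N$ be complex numbers with $|z_k|\leq1$.
Apply independent random phases with means $z_k$ to the blocks $I_k$ of the first subsystem.
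Averaging the induced generators shows that $\sum_{k,l}\Re(\bar z_kz_l)L_{kl}\,u_ku_l^\top\in\K$.
Thus $\sigma=\sum_kc_ku_k$ solves~\eqref{eq:red} if, at almost every time,
\begin{equation} \label{eq:levels}
\dot c_k=\sum_l\Re(\bar z_kz_l)L_{kl}\,c_l\qquad(0\leq k\leq N)
\end{equation}
for some such $z$.
In particular $\pm L_{kl}\,u_k\wedge u_l\in\K$, so we can rotate any two levels into each other with angular velocity $|L_{kl}|$.

A given path can be tested against~\eqref{eq:levels} with a single scalar inequality.

\begin{lemma} \label{lem:sos}
Let $q(t)$ be a path of probability vectors such that each $c_k=\sqrt{q_k}$ is absolutely continuous.
Suppose that at almost every time
$$
R(y):=\sum_k\frac{\dot q_k}{y-x_k}+\sum_k\frac{q_k}{(y-x_k)^2}\geq0\qquad\text{for all }y\in\R\setminus\{x_0,\dots,x_N\}.
$$
Then $c$ solves~\eqref{eq:levels}.
\end{lemma}

\begin{proof}
Fix such a time, interior to the interval, at which $c$ is differentiable. Let $P(y)=\prod_k(y-x_k)$.
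Since $\sum_k\dot q_k=0$, we have $R(y)=O(y^{-2})$, so $RP^2$ is a non-negative polynomial of degree at most $2N$.
On $\R$ it therefore equals $|Q|^2$ for a complex polynomial $Q$ of degree at most $N$.
Write $Q/P=\sum_ka_k/(y-x_k)$. Comparing partial fractions in $R=|Q/P|^2$ gives
$$
|a_k|^2=q_k,\qquad\dot q_k=2\sum_l\Re(\bar a_ka_l)L_{kl}.
$$
Take $z_k=a_k/c_k$ if $c_k>0$.
If $c_k=0$, then $\dot c_k=0$ because $c_k\geq0$, and we take $z_k=0$.
\end{proof}

\subsection{Generating entanglement}

For the rest of this section we use the Chebyshev nodes
\begin{equation} \label{eq:nodes}
x_k=-\cos\theta_k,\qquad\theta_k=k\pi/N.
\end{equation}
They cluster at both ends, which makes the coupling strong where only a few levels are occupied.
We move a wave packet through the levels.
Let $\rho(u)=\frac83\sin^4(\pi u)$ on $[1,2]$ and $\rho=0$ elsewhere.
For real $n\in[1,N/3]$ define a probability vector by
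\begin{equation} \label{eq:packet}
q_k(n)=\int_{(k-1/2)/n}^{(k+1/2)/n}\rho(u)\,du,\qquad k=0,\dots,N.
\end{equation}

\begin{lemma} \label{lem:packet}
The functions $\sqrt{q_k(n)}$ are Lipschitz in $n$.
There are absolute constants $\kappa>0$ and $n_0\in\mathbb N$ such that, for $n_0\leq n\leq N/3$ and all real $y$ other than the nodes,
$$
\frac{\kappa N^2}{\pi^2}\sum_k\frac{q_k'(n)}{y-x_k}+\sum_k\frac{q_k(n)}{(y-x_k)^2}\geq0.
$$
\end{lemma}

\noindent The proof is given in Appendix~\ref{app:packet}.

\begin{proposition} \label{prop:up}
For the coupling~\eqref{eq:H} with nodes~\eqref{eq:nodes} and $N\geq3n_0$, we have $T_\uparrow\leq C/N$ with an absolute constant $C$.
\end{proposition}

\begin{proof}
Starting from $u_0=e_1$, proceed as follows.
\begin{enumerate}[1.]
\item Prepare $\sum_k\sqrt{q_k(n_0)}\,u_k$ by rotating successively in the planes $(u_0,u_k)$ for $1\leq k\leq2n_0$.
Each angle is at most $\pi/2$, and $|L_{0k}|\geq2N^2/(\pi k)^2$, so this takes time $O(N^{-2})$.
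\item Increase $n$ from $n_0$ to $N/3$ at the rate $\dot n=\kappa N^2/\pi^2$.
This is allowed by Lemmas~\ref{lem:sos} and~\ref{lem:packet} and takes time at most $\pi^2/(3\kappa N)$.
\item The state now satisfies $c_k=c_{N-k}$, because $\rho(u)=\rho(3-u)$.
Since $L_{N-k,N-l}=-L_{kl}$, system~\eqref{eq:levels} is invariant under $(k,t)\mapsto(N-k,-t)$.
The mirror image of Steps 1 and 2 therefore leads on to $u_N$.
\item Let $B=\{1,\dots,d\}\setminus I_N$, so that $|B|\leq3\cdot2^N$, and let $w=\one_B/\sqrt{|B|}$.
Averaging $\pm L_{N,N-1}\,u_N\wedge u_{N-1}$ over the permutations of $B$ gives $\pm\omega\,u_N\wedge w\in\K$, where
$\omega=L_{N,N-1}(2^{N-1}/|B|)^{1/2}\geq2N^2/(\sqrt6\,\pi^2)$.
The vector $\one/\sqrt d$ lies in the plane $(u_N,w)$, so it is reached in time $O(N^{-2})$. \qedhere
\end{enumerate}
\end{proof}

\subsection{A speed limit for the way back}

Here we must allow all local unitaries, including those which take the state out of the span of the $\ket{\Phi_k}$.
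We first need a weighted bound on $L$.

\begin{lemma} \label{lem:weighted}
Let $N\geq1$ and $\delta_k=\frac\pi N\sin\theta_k+\frac{\pi^2}{2N^2}$. Then $\|\diag(\delta)L\|\leq18$ in operator norm.
\end{lemma}

\begin{proof}
We have $|x_k-x_l|\geq2\sin^2\frac{\theta_k-\theta_l}2\geq2(k-l)^2/N^2$.
Bounding the absolute row and column sums gives $\|L\|\leq\pi^2N^2/6$.
Next, for $k\neq l$,
$$
\sin\theta_k\,L_{kl}=\tfrac12\cot\tfrac{\pi(k-l)}{2N}+\tfrac12\cot\tfrac{\pi(k+l)}{2N}.
$$
Consider the circulant matrix on $\Z/2N\Z$ with off-diagonal entries $\cot\frac{\pi(k-l)}{2N}$ and zero diagonal.
Its eigenvalues are $0$ and $\iu(2N-2j)$ for $0<j<2N$, so its norm is less than $2N$.
The matrix $\diag(\sin\theta)L$ is the mean of two of its submatrices, minus the diagonal entries $\frac12\cot\theta_k$ for $0<k<N$.
These have modulus at most $N/(2\pi)$, so $\|\diag(\sin\theta)L\|\leq3N$.
Altogether $\|\diag(\delta)L\|\leq3\pi+\pi^4/12<18$.
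\end{proof}

\begin{proposition} \label{prop:down}
For the coupling~\eqref{eq:H} with nodes~\eqref{eq:nodes} and $N\geq1$, we have $T_\downarrow\geq1/5000$.
\end{proposition}

\begin{proof}
Let $I_{N+1}=\{2^{N+1},\dots,d\}$, which may be empty, and put $x_{N+1}=x_N$.
Set $f_j=x_m$ for $j\in I_m$ and define
$$
\mathcal F(\sigma)=\min_{\varpi}\sum_jf_{\varpi(j)}\sigma_j^2,
$$
where $\varpi$ ranges over the permutations.
This function is Lipschitz and Weyl invariant, and $\mathcal F(e_1)=-1$.
Pairing the blocks $I_k$ and $I_{N-k}$ shows that $\mathcal F(\one/\sqrt d)\geq0$.
It thus suffices to prove $\frac d{dt}\mathcal F(\sigma(t))\geq-5000$ almost everywhere along any solution.

Fix a time at which~\eqref{eq:red} holds and this derivative exists.
By Weyl invariance we may assume that $\sigma_1\geq\dots\geq\sigma_d\geq0$ at that time.
The identity permutation then attains the minimum, so the derivative equals $2p^\top\dot\sigma$ with $p_j=f_j\sigma_j$.
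By convexity we need only bound $2p^\top K_U\sigma=2\Im\bra pU^*H_0U\ket\sigma$ for local unitaries $U$.
Put
$$
\ket{\psi_m}=U\ket{\sigma_{I_m}},\qquad a_k=\bra{\Phi_k}U\ket\sigma,\qquad r_k=\sum_m(x_m-x_k)\braket{\Phi_k|\psi_m}.
$$
Then $\|a\|_2\leq1$ and $\bra{\Phi_k}U\ket p=x_ka_k+r_k$.
By~\eqref{eq:comm} and Lemma~\ref{lem:weighted},
\begin{equation} \label{eq:rate}
2p^\top K_U\sigma=\Big|\sum_ka_k\Big|^2-\|a\|_2^2+2\Re\langle r,La\rangle\geq-1-36\,\|(r_k/\delta_k)_k\|_2.
\end{equation}

To bound $r$, we use that states of very different Schmidt rank have small overlap in all local bases.
Let $w_m=2^{m/2}\sigma_{2^m}$, with $w_m=0$ if $I_m$ is empty.
Since $\sigma$ is ordered, $w_m^2\leq2\sum_{2^{m-1}<j\leq2^m}\sigma_j^2$, and so $\|w\|_2\leq\sqrt2$.
Von Neumann's trace inequality gives
$$
|\braket{\Phi_k|\psi_m}|\leq2^{\min(k,m)}\,2^{-k/2}\,2^{-m/2}w_m=2^{-|k-m|/2}w_m.
$$
By Taylor's theorem $|x_m-x_k|\leq\delta_k(m-k)^2$.
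Young's convolution inequality now yields
$$
\|(r_k/\delta_k)_k\|_2\leq\sqrt2\sum_{j\in\Z}j^22^{-|j|/2}<136.
$$
Hence~\eqref{eq:rate} is larger than $-5000$.
\end{proof}

Since $N\geq\log_2d-2$, Propositions~\ref{prop:up} and~\ref{prop:down} show that Theorem~\ref{thm:upper} has the optimal order.

\begin{theorem} \label{thm:lower}
There is an absolute constant $c>0$ such that, for all sufficiently large $d$, the coupling~\eqref{eq:H} on $\C^d\otimes\C^d$ with nodes~\eqref{eq:nodes}, used without ancillas, satisfies
$$
T_\uparrow<\infty\qquad\text{and}\qquad T_\downarrow\geq c\,(\log d)\,T_\uparrow.
$$
\end{theorem}

\section{Entangling and Disentangling Capacities} \label{sec:rates}

We now give each party a finite-dimensional ancilla on which $H_0$ acts trivially.
For a state with Schmidt decomposition $\ket\psi=\sum_j\sigma_j\ket{\alpha_j\beta_j}$, where all $\sigma_j>0$, put
$$
S(\psi)=-\sum_j\sigma_j^2\ln\sigma_j^2,\qquad\ket{\psi'}=-\sum_j\sigma_j\ln(\sigma_j^2)\ket{\alpha_j\beta_j}.
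$$
The entropy changes at the rate
$$
\Gamma(H_0,\psi)=\tfrac d{dt}\big|_{t=0}S(e^{-\iu tH_0}\psi)=2\Im\bra{\psi'}H_0\ket\psi.
$$
Let $\Gamma_\uparrow$ and $\Gamma_\downarrow$ be the suprema of $\Gamma$ and $-\Gamma$ over all ancillas and states.
By~\cite{BHLS03} these are the asymptotic entanglement capacities of $H_0$ and $-H_0$.

We use two known results.
The small incremental entangling theorem~\cite{VMV13} states that $\Gamma_\uparrow\leq C\|H_0\|\log d$ with an absolute constant $C$.
Secondly, for $1<p<\infty$ the discrete Hilbert transform $(a_k)\mapsto(\sum_{l\neq k}a_l/(k-l))$ is bounded on $\ell^p(\Z;X)$ for every UMD space $X$~\cite{BGM86}, and the Schatten class $\mathcal S_p$ is such a space~\cite[Ch.~5]{HNVW16}.
Let $\beta$ bound its norms on $\ell^4(\mathcal S_4)$ and $\ell^{4/3}(\mathcal S_{4/3})$.

\begin{theorem} \label{thm:rates}
There is an absolute constant $C$ such that $\Gamma_\uparrow\leq C(\log d)\,\Gamma_\downarrow$ for every coupling.
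The coupling~\eqref{eq:H} on $\C^d\otimes\C^d$ with nodes $x_k=k$ satisfies
$$
\Gamma_\uparrow\geq\ln(d/4),\qquad\Gamma_\downarrow\leq\ln2+4\beta.
$$
\end{theorem}

\begin{proof}
Local terms do not affect $\Gamma$, so for the first claim we may assume that both partial traces of $H_0$ vanish.
It then suffices to show that $\Gamma_\downarrow\geq\|H_0\|/4$.
Let $\eta$ be a unit eigenvector of $H_0$ with eigenvalue $\lambda=\pm\|H_0\|$, on the subsystems $A_0B_0$.
Give the first party a qubit and two copies $A_1,A_2$ of $A_0$ in a maximally entangled state $\Omega_A$, and do the same for the second party.
Put $\Xi=\eta\otimes\Omega_A\otimes\Omega_B$.

Conjugating by the local swaps $A_0\leftrightarrow A_1$ and $B_0\leftrightarrow B_1$, controlled by the qubits, turns $H_0$ into
$\tilde H=\sum_{i,j=0}^1\ket{ij}\!\bra{ij}\otimes H^{ij}$, where $H^{ij}$ is $H_0$ acting on $A_iB_j$.
For any state $\xi$ of the qubits we have $(\xi\otimes\Xi)'=\xi'\otimes\Xi+\xi\otimes\Xi'$ and $\Xi'=\eta'\otimes\Omega_A\otimes\Omega_B$.
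The terms with $(i,j)\neq(0,0)$ contribute nothing, because the partial traces vanish, and $\bra{\Xi'}H^{00}\ket\Xi=\lambda S(\eta)$ is real.
Hence $\Gamma(\tilde H,\xi\otimes\Xi)=\lambda\,\Gamma(\ket{00}\!\bra{00},\xi)$.
For $\xi=(3\ket{++}\pm\iu\ket{--})/\sqrt{10}$ this takes the two values $\pm\frac3{20}\lambda\ln9$, whose modulus is at least $|\lambda|/4$.

Now consider the coupling~\eqref{eq:H} with $x_k=k$. Put
$$
a_k=\braket{\Phi_k|\psi},\qquad r_k=\braket{\Phi_k|\psi'}-(k\ln2)\,a_k.
$$
These are vectors in the joint ancilla space, which we regard as matrices.
As in~\eqref{eq:rate},
\begin{equation} \label{eq:gamma}
\Gamma(H_0,\psi)=\ln2\,\Big(\Big\|\sum_ka_k\Big\|_2^2-\sum_k\|a_k\|_2^2\Big)+2\Re\langle r,La\rangle.
\end{equation}
For $\ket\psi=(N+1)^{-1/2}\sum_k\ket{\Phi_k}$, the vector $r$ is a real multiple of $a$, so $\Gamma=N\ln2\geq\ln(d/4)$.

For a general state we bound the last term of~\eqref{eq:gamma} by differentiating an analytic family, as in the commutator method of Rochberg and Weiss~\cite{RW83}.
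For $s\in\C$ define
$$
\ket{\psi_s}=\sum_j\sigma_j^{1+2s}\ket{\alpha_j\beta_j},\qquad a_k(s)=2^{ks}\braket{\Phi_k|\psi_s},\qquad f(s)=\langle a(-\bar s),La(s)\rangle.
$$
Since $a(s)=a-sr+O(|s|^2)$ and $L$ is real and skew-symmetric, we have $f'(0)=2\Re\langle r,La\rangle$.

Let $\Re s=\pm\frac14$ and $\frac1p=\frac12+\Re s$.
Regard $\psi_s$ as a $d\times d$ block matrix with blocks $\psi_s^{ij}$. Its Schatten norm is $\|\psi_s\|_p=1$.
H\"older's inequality gives
$$
\|a_k(s)\|_p=2^{k(1/p-1)}\Big\|\sum_{i\in I_k}\psi_s^{ii}\Big\|_p\leq\Big(\sum_{i\in I_k}\|\psi_s^{ii}\|_p^p\Big)^{1/p}.
$$
Passing to the block diagonal does not increase Schatten norms, so $a(s)$ lies in the unit ball of $\ell^p(\mathcal S_p)$.
The same holds for $a(-\bar s)$ with the dual exponent.
Thus $|f|\leq\beta$ on the lines $\Re s=\pm\frac14$.
As a finite linear combination of real exponentials of $s$, the function $f$ is holomorphic and bounded between these lines.
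The three lines theorem and Cauchy's estimate give $|f'(0)|\leq4\beta$.
By~\eqref{eq:gamma} we conclude that $\Gamma\geq-\ln2-4\beta$.
\end{proof}

\begin{corollary} \label{cor:gate}
For the coupling~\eqref{eq:H} with $x_k=k$, the gate $e^{-\iu H_0}$ increases the entropy $S$ of some state by at least $\frac12\ln(d/8)$.
With or without ancillas, it never decreases $S$ by more than $\ln2+4\beta$.
\end{corollary}

\begin{proof}
The second claim follows by integrating the bound on $\Gamma_\downarrow$.
For the first, let $c(t)=e^{tL}\one/\sqrt{N+1}$, so that $\sum_kc_k(t)\ket{\Phi_k}$ evolves under $H_0$.
Its entropy is $\ln2\sum_kkc_k^2-\sum_kc_k^2\ln c_k^2$.
The second sum takes the same value at $t=\pm\frac12$, because $c_k(-t)=c_{N-k}(t)$.
Hilbert's inequality $\|L\|\leq\pi$ gives $\sum_kc_k(t)\geq\sqrt{N+1}\cos(\pi t)$ for $|t|\leq\frac12$.
By~\eqref{eq:comm}, the sum $\sum_kkc_k^2$ therefore grows by at least $(N-1)/2$ on this interval.
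\end{proof}

\appendix

\section{Positivity for the Wave Packet} \label{app:packet}

We prove Lemma~\ref{lem:packet}. All constants below, including implicit ones, are independent of $n$, $N$, $y$ and $\kappa\in(0,1]$.

Let $g=-(u\rho)'$. This is a $C^2$ function supported in $[1,2]$, and $g^2\leq C\rho$.
The number $b_k=nq_k'(n)$ is the integral of $g$ over the interval in~\eqref{eq:packet}.
Hence, using the Cauchy--Schwarz inequality for the first estimate,
\begin{equation} \label{eq:b}
|b_k|\leq C\sqrt{q_k/n},\qquad b_k=\tfrac1ng(k/n)+O(n^{-2}).
\end{equation}
The first estimate shows that $\sqrt{q_k}$ is Lipschitz. From now on $n$ is large.

\smallskip\noindent\emph{Rescaling.}
Put $\epsilon=\pi n/N\leq\pi/3$, $\phi(u)=(1-\cos\epsilon u)/\epsilon^2$ and $\phi_k=\phi(k/n)$.
Then $x_k=-1+\epsilon^2\phi_k$.
With $y=-1+\epsilon^2\zeta$, the claim becomes $\kappa\Sigma_1+\Sigma_2\geq0$, where
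$$
\Sigma_1=\sum_k\frac{b_k}{\zeta-\phi_k},\qquad\Sigma_2=\frac1n\sum_k\frac{q_k}{(\zeta-\phi_k)^2}.
$$
Let $J_k\geq0$ be the value of $u\rho(u)$ at $u=(k-\frac12)/n$.
Then $b_k=J_k-J_{k+1}$ and $J_0=J_{N+1}=0$, so summation by parts gives
$$
\Sigma_1=\sum_{k=1}^NJ_k\,\frac{\phi_k-\phi_{k-1}}{(\zeta-\phi_k)(\zeta-\phi_{k-1})}.
$$
This is non-negative unless $\phi_{k-1}<\zeta<\phi_k$ for some $k$ with $J_k>0$.
We may therefore assume that $\zeta=\phi(v)$ with $1-\frac1{2n}<v<2+\frac1{2n}$.
Write $nv=m+\vartheta$ with $m\in\Z$ and $0<|\vartheta|\leq\frac12$.

\smallskip\noindent\emph{The limiting integral.}
On $[\frac12,\frac52]$ the derivative $\phi'(u)=\sin(\epsilon u)/\epsilon$ lies between a positive constant and $\frac52$, and each higher derivative of $\phi$ is bounded.
Hence, on $[\frac12,\frac52]^2$, the function
$$
\chi(v,u)=\frac{v-u}{\phi(v)-\phi(u)}=\Big(\int_0^1\phi'(u+r(v-u))\,dr\Big)^{-1}
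$$
is at least $\frac25$ and has bounded $C^2$ norm.
Let $G(v,u)=g(u)\chi(v,u)$, extended by zero to all $u\in\R$, and define
$$
D(v,s)=\frac{G(v,v)-G(v,v+s)}s=-\int_0^1\partial_uG(v,v+rs)\,dr,\qquad A(v)=\int_{-2}^2D(v,s)\,ds.
$$
Both $D$ and $A$ are bounded and Lipschitz, with absolute constants.
For $v\in\{1,2\}$ we have $G(v,v)=0$, and integration by parts gives
$$
A(v)=\int_1^2\frac{g(u)\,du}{\phi(v)-\phi(u)}=\int_1^2\frac{u\rho(u)\phi'(u)}{(\phi(v)-\phi(u))^2}\,du\geq2\alpha
$$
for an absolute constant $\alpha>0$.
The boundary terms vanish because $\rho$ vanishes to fourth order at $1$ and $2$.
So there is an absolute $\delta\in(0,\frac12)$ such that $A\geq\alpha$ within distance $\delta$ of $\{1,2\}$.

\smallskip\noindent\emph{The terms with $k\neq m$.}
Both $b_k$ and $g(k/n)$ vanish unless $k/n$ is within $\frac1{2n}$ of $[1,2]$.
For such $k=m+j$ put $s_j=k/n-v=(j-\vartheta)/n$, so that $1/(\zeta-\phi_k)=-\chi(v,v+s_j)/s_j$.
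The errors in~\eqref{eq:b} contribute $O(n^{-2}\sum_{0<|j|\leq2n}|s_j|^{-1})=O(n^{-1}\log n)$. Thus
$$
\sum_{k\neq m}\frac{b_k}{\zeta-\phi_k}
=\frac1n\sum_{0<|j|\leq2n}D(v,s_j)-G(v,v)\sum_{0<|j|\leq2n}\frac1{j-\vartheta}+O\Big(\frac{\log n}n\Big).
$$
The first term is a Riemann sum and equals $A(v)+O(1/n)$.
Pairing $j$ with $-j$ bounds the modulus of the second sum by $\sum_{j\geq1}(j^2-\frac14)^{-1}=2$.
Since $|G(v,v)|\leq C\sqrt{\rho(v)}$, we obtain
\begin{equation} \label{eq:far}
\sum_{k\neq m}\frac{b_k}{\zeta-\phi_k}\geq A(v)-C\sqrt{\rho(v)}-C\,\frac{\log n}n.
\end{equation}

\smallskip\noindent\emph{The term with $k=m$.}
The number $w=1/(\zeta-\phi_m)=n\chi(v,m/n)/\vartheta$ satisfies $|w|\geq4n/5$.
By~\eqref{eq:b}, the arithmetic--geometric mean inequality and $nq_m=\rho(v)+O(1/n)$,
\begin{equation} \label{eq:near}
\kappa b_mw+\frac{q_mw^2}n\geq\frac{q_mw^2}{2n}-C\kappa^2\geq\frac8{25}\rho(v)-\frac Cn-C\kappa^2.
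\end{equation}

\smallskip\noindent\emph{Conclusion.}
Add $\kappa$ times~\eqref{eq:far} to~\eqref{eq:near}, and discard the remaining non-negative terms of $\Sigma_2$.
Using $C\kappa\sqrt\rho\leq\frac7{100}\rho+C'\kappa^2$, we find
$$
\kappa\Sigma_1+\Sigma_2\geq\Big(\kappa A(v)+\tfrac14\rho(v)-C\kappa^2\Big)-C\,\frac{\log n}n.
$$
Within distance $\delta$ of $\{1,2\}$ we have $A\geq\alpha$.
On $[1+\delta,2-\delta]$ we have $\rho\geq\rho(1+\delta)>0$, while $A$ is bounded.
For a sufficiently small absolute $\kappa$, the bracket is therefore at least $\kappa\alpha/2$ on all of $[1-\delta,2+\delta]$.
Finally, choose $n_0$ so large that $\frac1{2n}\leq\delta$ and $Cn^{-1}\log n\leq\kappa\alpha/2$ for all $n\geq n_0$. \qed

\end{document}
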